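# Participation Information in Federated Learning Counts the Clients Who Must Speak

Claude

*Autonomous unpublished manuscript*

## Abstract

The participation gap of a federated learning (FL) algorithm is bounded by the conditional mutual information (CMI) between what the clients send and the variables that decide which clients take part. We show that this quantity has an operational meaning. Take any protocol with $K$ clients and $R$ rounds whose transcript has CMI at most $I$. Up to any fixed total variation error, its transcript can be reproduced with $O(K)$ clients and $R+1$ rounds by a protocol in which $O(I+1)$ clients upload their data and all others send nothing. The simulation does not know the data distribution and covers arbitrary local algorithms and data reuse. Conversely, such a protocol with $k$ speakers has CMI at most $2k$. As applications, we determine the optimal transcript CMI of classification to error $\alpha$. For realizable VC classes, it is bounded if the Littlestone dimension is finite and grows as $\log(1/\alpha)$ otherwise. For agnostic learning in VC dimension $d$, it is $\Theta(d/\alpha^2)$. We also show that, for every task, $K$ clients under $\epsilon$-local differential privacy with $\epsilon\le\ln 2$ are worth at most $O(1+\epsilon^2K)$ raw datasets.

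## 1 Introduction

In federated learning (FL), a server trains a model by exchanging messages with clients who keep their data (McMahan et al., 2017). The model is then used by clients who took no part in training. Yuan et al. (2022) model this by drawing clients from a meta-distribution, and call the difference in risk between unseen and participating clients the *participation gap*.

Wang, Long and Mao (2025) bound this gap by extending the conditional mutual information (CMI) framework of Steinke and Zakynthinou (2020). Their superclient construction pairs each participant with a ghost client and measures how well the two can be told apart. They apply it to the global model and, in their analysis of aggregation, to the local models that clients send. The multi-round version of the latter quantity is the CMI of the whole transcript. It measures what the server learns about participation, and it bounds the participation gap of every model the server could compute.

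Many mechanisms can make this CMI small, including local noise, quantization, stable local training and client sampling. This raises a converse question: *what can a federated protocol accomplish with a given amount of participation information?* One might hope that collecting a little information from every client, over many adaptive rounds, is far more economical than collecting everything from a few.

We prove that it is not, for any task. Our contributions are the following.

- We show that transcript CMI is equivalent, up to constants, to the number of clients who speak in a *volunteer protocol*, where each client uploads its dataset or stays silent (cf. Theorems 3.1 and 3.2). The reduction costs a constant factor in clients and one round.
- We deduce that local differential privacy reduces the effective number of clients from $K$ to $O(1+\epsilon^2K)$ for every task, even under full interaction (cf. Corollary 3.2).
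- We show that a class can be learned with bounded transcript CMI exactly when it is online learnable. For halfspaces in dimension $d$, the optimum is $\Theta(d\log(1/\alpha))$ (cf. Theorem 4.1).
- We show that for agnostic learning, no protocol leaks less, in order, than having the minimum necessary number of clients upload raw data (cf. Theorem 4.2).

## 2 Preliminaries

**Notations.** Information is measured in bits. We write $P[f]$ for the mean of $f$ under $P$, $\mathrm{TV}$ for total variation distance, and $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. Instance spaces and message alphabets are countable, and no bound depends on their sizes.

**Federated Learning Problem Setup.** Client distributions $\mu_1,\dots,\mu_K$ on $\mathcal Z$ are drawn independently from a meta-distribution $\mathcal D$, and client $i$ holds $S_i\sim\mu_i^{\otimes n}$. The datasets are therefore i.i.d. with law $P=\mathbb E_{\mu\sim\mathcal D}\,\mu^{\otimes n}$. The risk on unseen clients is $L_{\mathcal D}(w)=\mathbb E_{\mu\sim\mathcal D}\mathbb E_{Z\sim\mu}\ell(w,Z)$.

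A *protocol* $\mathcal A$ has public coins and at most $R<\infty$ rounds. In each round, the server selects clients on the basis of the public history $h$. A selected client $i$ sends a message $m\sim Q_h(\cdot\mid S_i)$, where the kernel may also depend on $i$. Persistent private coins are covered by taking $Q_h$ to be the conditional law of the next message given the dataset and the history. The *transcript* $\Pi$ consists of the public coins and all messages. The output $W$ is a function of $\Pi$.

**Definition 2.1.** In a *volunteer protocol*, the server names a set of datasets for each selected client. The client uploads its dataset if it belongs to the set, and otherwise stays silent. A client that ever uploads is a *speaker*.

**CMI Framework for FL.** Let $\tilde S$ be a $K\times2$ array of independent draws from $P$, with rows $\tilde S_i$. Let $V$ be independent and uniform on $\{0,1\}^K$, and run $\mathcal A$ on $S_i=\tilde S_{i,V_i}$. The *transcript CMI* is
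$$\mathcal I_P(\mathcal A)=I(\Pi;V\mid\tilde S).$$
This is the participation term of Wang et al. (2025) with $\Pi$ in place of $W$. Their additional conditioning on held-out examples does not change its value. By their bound and data processing, the participation gap for a loss in $[0,1]$ is at most $\sqrt{2\ln2\cdot\mathcal I_P(\mathcal A)/K}$.

## 3 Transcript CMI and the Number of Speakers

Let $P_i^x$ be the law of $\Pi$ given $S_i=x$. The following lemma collects standard consequences of the product structure of protocols (cf. Bar-Yossef et al., 2004).

**Lemma 3.1.** *We have $\mathcal I_P(\mathcal A)=\sum_i I(\Pi;V_i\mid\tilde S_i)$. For independent $X,Y\sim P$,*
$$\tfrac12\,\mathbb E H^2(P_i^X,P_i^Y)\le I(\Pi;V_i\mid\tilde S_i)\le\mathbb E\,\mathrm{TV}(P_i^X,P_i^Y).$$

In particular, for one round of model averaging, $\mathcal I_P$ is the sum of the local participation CMIs in Section 5 of Wang et al. (2025).

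### 3.1 Few Speakers Imply Small CMI

Silence carries information, but its cost can be charged to the speakers.

**Theorem 3.1.** *A volunteer protocol with $k$ speakers in expectation under $P$ has $\mathcal I_P\le2k$.*

### 3.2 Small CMI Implies Few Speakers

Our main result is the converse.

**Theorem 3.2.** *There is a universal constant $C$ with the following property. For every protocol $\mathcal A$ with $K$ clients and $R$ rounds, and every integer $N\ge1$, there is a volunteer protocol $\mathcal A'$ with at most $CK$ clients and $R+1$ rounds that depends only on $\mathcal A$ and $N$. For every $P$, the two protocols can be coupled so that, except with probability*
$$C\sqrt{\frac{\mathcal I_P(\mathcal A)+1}{N}},$$
*$\mathcal A'$ outputs the transcript of $\mathcal A$ and has at most $3N+1$ speakers.*

**Remark 3.1.** Two simpler simulations fail.

The first lets a client speak when its message differs from that of a reference client. Its cost is governed by total variation. For $\epsilon$-randomized response, it uses about $\epsilon K$ speakers, although the CMI is about $\epsilon^2K$.

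The second runs $\mathcal A$ on clients resampled from a small panel. It misses rare clients, which a protocol can find with $O(1)$ bits of CMI.

Our simulation uses the panel to generate a client's messages as long as that client's likelihood stays within a factor of two of a reference likelihood. Departures from this window are generated by real volunteers. The departures number $O(\mathcal I_P)$ in expectation, and the squared Hellinger errors of the panel sum to $O(\mathcal I_P/N)$. Neither bound depends on $R$.

A *task* is a family $\mathcal P$ of laws together with a set of acceptable outputs for each $P\in\mathcal P$.

**Corollary 3.1.** *Suppose a $K$-client protocol solves a task with failure probability $\beta$ and has $\mathcal I_P\le I$ on $\mathcal P$. For every $\gamma\in(0,1)$, some volunteer protocol with $O(K)$ clients solves the task with failure probability $\beta+\gamma$ and never has more than $O((I+1)/\gamma^2)$ speakers.*

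To obtain the hard cap, poll the clients of $\mathcal A'$ one at a time and halt at speaker number $3N+2$. Together with Theorem 3.1, the corollary identifies the trade-off between clients and CMI with the trade-off between clients and speakers.

**Remark 3.2.** The additive constant is needed. If $P$ is an unknown point mass, uploading has zero CMI, yet identifying the point requires a speaker. The meta-distribution is also essential. If each client had its own unknown point mass, shared with its ghost, then all clients could upload at zero CMI.

### 3.3 Local Differential Privacy

A protocol is *$\epsilon$-locally private* if, for every value of the public coins, replacing one client's dataset changes the probability of each transcript by a factor of at most $e^\epsilon$.

**Corollary 3.2.** *Let $\epsilon\le\ln2$. The transcript of an $\epsilon$-locally private protocol with $K$ clients can be simulated to total variation error $\gamma$, for all $P$ simultaneously, from $O((1+\epsilon^2K)/\gamma^2)$ independent draws from $P$.*

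Thus a task that needs $m$ datasets without privacy, at failure probability $0.3$, needs $\Omega(m/\epsilon^2)$ locally private clients at failure probability $1/4$, once $m$ exceeds a universal constant. This holds however the non-private lower bound was proved.

## 4 Optimal Transcript CMI for Classification

Consider the zero-one loss and a binary class $\mathcal H$ of VC dimension $1\le d<\infty$. Fix any $n\ge1$ and $\alpha\le1/20$. Let $\mathcal I^{\rm ag}_{\mathcal H}(\alpha)$ be the infimum of $\sup_{\mathcal D}\mathcal I_P(\mathcal A)$ over protocols that, for every $\mathcal D$, achieve
$$L_{\mathcal D}(W)\le\inf_{f\in\mathcal H}L_{\mathcal D}(f)+\alpha$$
with probability at least $3/4$. Any finite $K$ and $R$ are allowed, and $W$ may be any classifier. Define $\mathcal I^{\rm re}_{\mathcal H}(\alpha)$ in the same way, using only those $\mathcal D$ for which some $f\in\mathcal H$ has zero risk.

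Say that $\mathcal H$ *contains $d'$ independent thresholds* if, for every $m$, there are $d'$ disjoint sequences of $m$ points on which $\mathcal H$ realizes every choice of one threshold per sequence. Every class of infinite Littlestone dimension contains one threshold in this sense (Alon et al., 2019, Theorem 3).

**Theorem 4.1.**

1. *$\mathcal I^{\rm re}_{\mathcal H}(\alpha)\le2\,\mathrm{Ldim}(\mathcal H)$ and $\mathcal I^{\rm re}_{\mathcal H}(\alpha)\lesssim d\log(1/\alpha)$.*
2. *If $\mathcal H$ contains $d'$ independent thresholds, then $1+\mathcal I^{\rm re}_{\mathcal H}(\alpha)\gtrsim d'\log(1/\alpha)$.*

*Consequently, as $\alpha\to0$, the optimal transcript CMI is bounded if $\mathrm{Ldim}(\mathcal H)<\infty$ and is $\Theta(\log(1/\alpha))$ otherwise.*

Halfspaces on $\mathbb Q^d$ contain $\lfloor d/2\rfloor$ independent thresholds, on the sequences $(l\,e_{2c-1}+e_{2c})_{l\le m}$. For $d\ge2$, the bounds therefore match in both $d$ and $\alpha$.

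**Remark 4.1.** The fast-rate bound of Wang et al. (2025, Corollary 4.1) gives a participation term of order $1/K$ when the CMI is bounded. For a class of infinite Littlestone dimension, any protocol with expected risk $O(1/K)$ has worst-case transcript CMI $\Omega(\log K)$. An analysis that bounds the CMI of the model by that of the messages must therefore lose a logarithmic factor.

**Theorem 4.2.** *$1+\mathcal I^{\rm ag}_{\mathcal H}(\alpha)=\Theta(d/\alpha^2)$, with universal constants.*

The table compares these results with what is achievable when only the final model is observed.

| Problem | CMI of the final model | Optimal transcript CMI |
|---|---|---|
| Realizable halfspaces | $O(d)$ (Haghifam et al., 2021) | $\Theta(d\log(1/\alpha))$ |
| Agnostic VC classes | $O(d\log(d/\alpha))$ (Steinke and Zakynthinou, 2020) | $\Theta(d/\alpha^2)$ |

The second row also shows that Theorem 3.2 would be false with the CMI of the final model in place of that of the transcript.

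## 5 Other Related Literature

**Information-Theoretic Generalization.** Information bounds for FL appear in Yagli et al. (2020), Barnes et al. (2022) and Wang et al. (2025). Filatrella et al. (2026) study hierarchical sampling. For centralized learning, Steinke and Zakynthinou (2020) and Haghifam et al. (2021) show that compression implies small CMI, and Theorem 3.1 is an analogue of their results. Hanneke and Wang (2026) study the optimal information complexity of centralized VC learning. Livni et al. (2024) study learners that credit a few examples and are stable with respect to the rest.

**Local Privacy.** The effective sample size $\epsilon^2K$ is due to Duchi et al. (2018), who establish it through information contraction inequalities. Duchi and Rogers (2019) prove estimation lower bounds under full interaction. Kasiviswanathan et al. (2011) simulate local protocols by statistical queries. Joseph et al. (2019) use posterior rejection sampling to remove repeated interaction, at a cost that depends on how the privacy budget composes. We are not aware of an earlier simulation with the guarantee of Theorem 3.2, which assumes only an average information bound.

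**Protocol Compression.** Barak et al. (2010) and Sherstov (2018) compress two-party protocols in terms of their information cost under a known input distribution. Braverman and Oshman (2015) show that information can be much smaller than communication when there are many parties. Our distribution is unknown, and we count speakers rather than bits.

**Techniques.** Lemma A.1 is a form of the Hellinger chain rule of Jayram (2009). Stacking sampling problems in one Poisson process is the soft local time method of Popov and Teixeira (2015). The random-scale martingale argument in Appendix C follows an idea of Drucker (2013). The upper bounds in Theorem 4.1 use familiar distributed versions of online learning and boosting (Balcan et al., 2012).

## 6 Concluding Remarks

Up to constants, a bit of participation information in a federated transcript is worth one client's dataset. The result concerns a server that sees individual messages, so it does not constrain secure aggregation. It also places no bound on computation or downlink communication. It remains open whether the factor $\gamma^{-2}$ in Corollary 3.1 can be reduced, and whether the sample-level CMI has a similar description.

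# Appendices

Appendix A contains two technical lemmas. Appendices B and C prove the results of Sections 3 and 4.

## A Technical Lemmas

**Lemma A.1.** *Let $\mathbb P,\mathbb Q$ be the laws of two $T$-step processes with conditional kernels $p_t,q_t$. Under $\mathbb P$, let $\Gamma_t$ be the product of the ratios $q_s/p_s$ along the first $t$ outcomes, and let $D_t=H^2(p_t,q_t)$. For every stopping time $\sigma\le T$,*
$$\mathbb E(1-\sqrt{\Gamma_\sigma})^2\le\mathbb E\sum_{t\le\sigma}\sqrt{\Gamma_{t-1}}\,D_t\le H^2(\mathbb P,\mathbb Q).\tag{1}$$
*Moreover,*
$$\mathrm{TV}(\mathbb P,\mathbb Q)^2\le8\,\mathbb E\sum_{t\le T}D_t.\tag{2}$$

*Proof.* We have $\mathbb E[\sqrt{\Gamma_t}\mid\text{past}]=\sqrt{\Gamma_{t-1}}(1-D_t/2)$. The middle term of (1) therefore equals $2-2\mathbb E\sqrt{\Gamma_\sigma}$. It increases with $\sigma$ and equals $H^2(\mathbb P,\mathbb Q)$ at $\sigma=T$. The first inequality follows from $\mathbb E\Gamma_\sigma\le1$.

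For (2), stop when $\Gamma_t$ first exceeds $4$, or at $T$. Then $(1-\Gamma_T)_+\le2|1-\sqrt{\Gamma_\sigma}|$, and $\sqrt{\Gamma_{t-1}}\le2$ for $t\le\sigma$. Since $\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E(1-\Gamma_T)_+$, Cauchy–Schwarz and (1) give the claim. ∎

**Lemma A.2.** *If a random variable $b\in[0,4\nu]$ has mean $\tau>0$, then $\mathrm{Var}(b)/\tau\le36\,\mathbb E(\sqrt b-\sqrt\nu)^2$.*

*Proof.* If $\tau\ge\nu/4$, use $\mathrm{Var}(b)\le\mathbb E(b-\nu)^2\le9\nu\,\mathbb E(\sqrt b-\sqrt\nu)^2$. Otherwise, $\mathrm{Var}(b)/\tau\le4\nu$, while $\mathbb E(\sqrt b-\sqrt\nu)^2\ge(\sqrt\nu-\sqrt\tau)^2\ge\nu/4$. ∎

## B Omitted Proofs in Section 3

List the messages of each round in client order, and call each message a *step*. With the public coins fixed, let $\Lambda_i(h,x)$ be the product of the probabilities of client $i$'s messages in the history $h$ when it holds $x$. The probability of $h$ on inputs $x_1,\dots,x_K$ is
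$$\prod_i\Lambda_i(h,x_i).\tag{3}$$

### B.1 Proof of Lemma 3.1

By (3), given $(\Pi,\tilde S)$, the bits $V_i$ are independent, and the law of $V_i$ depends only on $(\Pi,\tilde S_i)$. Their conditional entropies therefore add, which gives the identity.

For the inequalities, apply $2\min(u,1-u)\le h_2(u)\le2\sqrt{u(1-u)}$ to the posterior probability $u$ of $V_i=1$, where $h_2$ is the binary entropy, and average. ∎

### B.2 Proof of Theorem 3.1

Run the protocol with $S_i=x$ and with $S_i=y$, using the same coins and the same other datasets. The transcripts agree unless client $i$ speaks in one of the runs. Hence $\mathbb E\,\mathrm{TV}(P_i^X,P_i^Y)\le2\Pr(i\text{ speaks})$. Sum over $i$ and apply Lemma 3.1. ∎

### B.3 Proof of Theorem 3.2

If $N>K$, let $K$ clients upload and run $\mathcal A$ at the server. So assume $N\le K$. We may also fix the public coins of $\mathcal A$: the simulator draws them first, and the error bound is concave in the CMI.

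Write $\mathcal I=\mathcal I_P(\mathcal A)$ and $\kappa_i=\mathbb EH^2(P_i^X,P_i^Y)$. Lemma 3.1 gives $\sum_i\kappa_i\le2\mathcal I$.

**Step 1: The ideal process.** Draw a *panel* $Y=(Y_0,\dots,Y_N)$ i.i.d. from $P$, independently of the run of $\mathcal A$. Let $\hat P$ be the empirical law of $Y_1,\dots,Y_N$. Define the *window*
$$A_i(h)=\Big\{x:\ \tfrac12\le\frac{\Lambda_i(h',x)}{\Lambda_i(h',Y_0)}\le2\ \text{ for every prefix }h'\text{ of }h\Big\},$$
where $h$ counts as its own prefix, and $A_i(h)=\emptyset$ if $\Lambda_i(h,Y_0)=0$. Windows only shrink as the history grows.

At a history $h$ where client $i$ sends next, put
$$\rho_h(x)=\mathbf 1\{x\in A_i(h)\}\frac{\Lambda_i(h,x)}{\Lambda_i(h,Y_0)}\in\{0\}\cup[\tfrac12,2],\qquad \nu=Q_h(\cdot\mid Y_0),$$
$$b_m(x)=Q_h(m\mid x)\,\mathbf 1\{x\in A_i(hm)\},\qquad e_m(x)=Q_h(m\mid x)-b_m(x).$$
Dropping the subscript $h$, we also write
$$e=\sum_me_m,\quad D(x)=H^2(Q_h(\cdot\mid x),\nu),\quad z=P[\rho],\quad \hat B=\sum_m\hat P[\rho b_m].$$
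Thus $e(x)$ is the probability that a client holding $x\in A_i(h)$ leaves the window at this step.

Apply (1) to $P_i^{S_i}$ and $P_i^{Y_0}$, stopping when the ratio leaves $[\frac12,2]$. Since $(1-2^{-1/2})^{-2}<12$, we obtain
$$\Pr(S_i\notin A_i(\Pi))\le12\kappa_i,\qquad \mathbb E\sum_{\text{steps of }i}\mathbf 1\{S_i\in A_i(h)\}D(S_i)\le\sqrt2\,\kappa_i.\tag{4}$$

The *ideal process* runs $\mathcal A$ unchanged and additionally reveals some datasets. All clients start *hidden*. There are three kinds of steps.

- If the sender is already revealed, the outcome is its message $m$.
- If the sender is hidden and $\hat B<1/4$, the step is *forced*. The outcome is $(m,S_i)$, and the sender becomes revealed.
- If the sender is hidden and $\hat B\ge1/4$, the step is *regular*. The outcome is $(m,\bot)$ if $S_i\in A_i(hm)$. Otherwise it is $(m,S_i)$, and the sender becomes revealed.

By (3), given the panel and the past outcomes, a hidden sender's dataset has law $p=\rho P/z$. The outcome of a regular step therefore has law
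$$\tau(m,\bot)=\frac{P[\rho b_m]}z,\qquad\tau(m,x)=\frac{\rho(x)e_m(x)P(x)}z.$$

**Step 2: The simulated process.** This process has the same transition laws, except that at regular steps it uses
$$\hat\tau(m,\bot)=\frac{\hat P[\rho b_m]}{\hat B+r},\qquad\hat\tau(m,x)=\frac{\rho(x)e_m(x)P(x)}{\hat B+r},\qquad r=P[\rho e].\tag{5}$$

**Lemma B.1.** *For fixed $h$ and $Y_0$ with $z>0$,*
$$\mathbb E_{Y_1,\dots,Y_N}\big[\mathbf 1\{\hat B\ge\tfrac14\}H^2(\tau,\hat\tau)\big]\lesssim\frac{p[D+e]}N.$$

*Proof.* Let $\hat z=\hat P[\rho]\ge\hat B$ and $\tau_m=p[b_m]$. Nonzero vectors satisfy
$$\Big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Big\|\le\frac{2\|a-a'\|}{\|a'\|}.$$
Take $a=\sqrt{(\hat B+r)\hat\tau}$ and $a'=\sqrt{\hat z\tau}$. When $\hat B\ge1/4$, this gives
$$H^2(\tau,\hat\tau)\le16\Big[(\sqrt z-\sqrt{\hat z})^2p[e]+\sum_m\Big(\sqrt{\hat P[\rho b_m]}-\sqrt{\hat z\tau_m}\Big)^2\Big].$$
Since $\rho\le2$, we have $\mathbb E(\sqrt z-\sqrt{\hat z})^2\le P[\rho^2]/(Nz)\le2/N$.

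Terms with $\tau_m=0$ vanish almost surely. Every other term of the sum is at most $4\hat P[\rho(b_m-\tau_m)]^2/\tau_m$. The function $\rho(b_m-\tau_m)$ has mean zero under $P$ and second moment at most $4\,\mathrm{Var}_p(b_m)$. The expectation of this upper bound is thus at most $16\,\mathrm{Var}_p(b_m)/(N\tau_m)$.

On $A_i(h)$, the definition of the window gives $b_m\le4\nu(m)$, so Lemma A.2 applies. Finally, $\sum_m(\sqrt{b_m}-\sqrt{\nu(m)})^2\le2D+2e$. ∎

A regular step requires $S_i\in A_i(h)$ and $\hat B\ge1/4$. The datasets, the messages and $Y_0$ are independent of $Y_1,\dots,Y_N$ in the ideal process. We can therefore average over $Y_1,\dots,Y_N$ first. Lemma B.1 gives
$$\mathbb E\sum_{\text{regular steps}}H^2(\tau,\hat\tau)\lesssim\frac1N\sum_i\mathbb E\sum_{\text{steps of }i}\mathbf 1\{S_i\in A_i(h)\}\,(D+e)(S_i)\lesssim\frac{\mathcal I}N.$$
The last inequality is (4), since the terms involving $e$ sum to the probability of leaving the window. Apply (2) conditionally on $Y$ and then Jensen's inequality. For the joint laws of the panel and the outcomes, we get
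$$\mathrm{TV}(\text{ideal},\text{simulated})\lesssim\sqrt{\mathcal I/N}.\tag{6}$$

**Step 3: Sampling without knowing $P$.** For now, allow an infinite i.i.d. *reserve* from $P$ and an independent Poisson process on $\mathcal Z^n\times(0,\infty)$ with intensity $P\otimes\mathrm{Leb}$.

The server generates the messages of revealed clients itself. At a forced step, it reads unused reserve datasets and accepts $x$ with probability $\rho(x)/2$. The accepted dataset has law $p$, and the server generates the message from it. The number of datasets read is geometric with mean $2/z$, independently of the outcome.

For regular steps, maintain a function $G$, initially zero. Draw an exponential variable $\xi$ of rate $\hat B$, and inspect the *band*
$$\{(x,u):\ G(x)<u\le G(x)+\xi\rho(x)e(x)\}.$$

- If the band has no Poisson point, output $(m,\bot)$ with $m$ drawn in proportion to $\hat P[\rho b_m]$.
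- Otherwise, select the point with the smallest *time* $(u-G(x))/(\rho(x)e(x))$. Output $(m,x)$ with $m$ drawn in proportion to $e_m(x)$.

Then replace $G$ by $G+\xi\rho e$.

Each band is disjoint from the earlier ones and is chosen without inspecting anything outside them. Given the past and $\xi$, the times in the band therefore form a Poisson process of rate $r$ on $[0,\xi]$, with independent datasets of law proportional to $\rho eP$. The band is nonempty with probability $r/(\hat B+r)$, so the outcome has exactly the law (5).

Memorylessness gives two more facts, conditionally on the outcome.

- **(a)** $\xi$ is exponential of rate $\hat B+r$, plus an independent exponential of rate $\hat B$ if the band is nonempty. Hence $\mathbb E[\exp(s\xi)\mid\text{outcome}]\le(1-4s)^{-2}$ for $0\le s<1/4$.
- **(b)** A nonempty band has $1+r/\hat B\le9$ points in expectation.

Call $\xi$, the band count and the number of reserve datasets read the *cost variables* of a step. Given the panel and all outcomes, they are independent across steps, with the conditional laws just described. Attach cost variables to the ideal process using these same conditional laws. Bound (6) is unchanged, so it suffices to bound the costs in the ideal process.

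**Step 4: The number of speakers.** By (b) and (4), the expected total number of band points is at most $108\sum_i\kappa_i$.

For the reserve, fix $i$. Let $\mathbb P^\circ$ describe a run in which client $i$ holds $Y_0$. By (3),
$$\Pr(h,\ S_i\in A_i(h)\mid Y)=z\,\mathbb P^\circ(h\mid Y).\tag{7}$$
Let $F_i$ be the event that $\hat B<1/4$ at some step of client $i$. Only the first such step can be forced. Multiplying (7) by $2/z$ and summing over these first steps shows that client $i$ uses at most $2\mathbb P^\circ(F_i)$ reserve datasets in expectation.

Under $\mathbb P^\circ$, client $i$'s next message has law $\nu$. Also, $\rho(x)b_m(x)\ge\frac12\nu(m)\mathbf 1\{x\in A_i(hm)\}$. Since windows shrink,
$$\hat B\ge\tfrac12\,\mathbb E^\circ\big[\hat P(A_i(\Pi))\mid h,Y\big].$$
When $\hat B$ first falls below $1/4$, the conditional mean of $1-\hat P(A_i(\Pi))$ thus exceeds $1/2$. Therefore
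$$\mathbb P^\circ(F_i)\le2\,\mathbb P^\circ(Y_1\notin A_i(\Pi))\le24\kappa_i,$$
where the last step applies (1) to $P_i^{Y_0}$ and $P_i^{Y_1}$.

By Markov's inequality, except with probability $O(\mathcal I/N)$, the bands contain at most $N$ points and at most $N$ reserve datasets are read.

**Step 5: The number of silent clients.** We show that the selected Poisson points have height $O(K)$, however many steps there are. In the ideal process, condition on $Y$ and $S_1,\dots,S_K$, and fix a dataset $x$. Define
$$\lambda_j=\mathbf 1\{j\text{ hidden},\ x\in A_j(h)\}\frac{\Lambda_j(h,x)}{\Lambda_j(h,S_j)}\in\{0\}\cup[\tfrac14,4],\qquad\Phi=\exp\!\Big(\frac{G(x)}{80}\Big)\prod_{j=1}^K(1+\lambda_j).$$

We claim that $\Phi$ is a supermartingale. It cannot increase except at a regular step whose sender $j$ has $\lambda_j>0$. At such a step, the new value $\lambda_j'$ satisfies
$$\mathbb E\lambda_j'\le\lambda_j\sum_mb_m(x)=\lambda_j(1-e(x)).$$
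Since $\lambda_j\ge1/4$, this gives $\mathbb E(1+\lambda_j')\le(1+\lambda_j)(1-e(x)/5)$. By (a) and $\rho\le2$, given the outcome, the exponential factor grows in expectation by at most
$$(1-e(x)/10)^{-2}\le(1-e(x)/5)^{-1}.$$
This proves the claim.

Initially $\Phi=2^K$. With $M=320K$, the final value of $G$ therefore satisfies $\Pr(G(x)>M)\le2^K\exp(-4K)$. Every revealed dataset is one of $S_1,\dots,S_K$. So, except with probability $K2^K\exp(-4K)$, all revealed datasets $x$ have $G(x)\le M$. In the simulated process, this event implies that every selected point has height at most $M$.

**Step 6: The volunteer protocol.** In an initial round, $N+1$ clients upload to form the panel and $N$ more upload to form the reserve. The server draws $K'\sim\mathrm{Poisson}(M)$ and aborts if $K'>2M$, which has probability at most $\exp(-M/3)$. It assigns independent public heights, uniform on $(0,M]$, to $K'$ further clients. Their datasets and heights form the Poisson process restricted to heights at most $M$.

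Within a round of $\mathcal A$, each sender's $\rho$, $e$, $\hat B$ and status depend only on earlier rounds. The server can therefore announce all bands of that round at once. A client uploads exactly when its dataset and height lie in one of them. The server then computes the outcomes as in Step 3, aborting if the reserve runs out. At the end it outputs the simulated messages.

This is a volunteer protocol with at most $643K$ clients and $R+1$ rounds, and it does not use $P$. Outside the exceptional events above, it agrees with the simulated process and has at most $3N+1$ speakers. Together with (6), the total failure probability is
$$O\big(\sqrt{\mathcal I/N}+\min\{1,\mathcal I/N\}+\exp(-K)\big)=O\big(\sqrt{(\mathcal I+1)/N}\big),$$
because $N\le K$. ∎

### B.4 Proof of Corollary 3.2

By (3), privacy gives $\Lambda_i(h,x)\le\exp(\epsilon)\Lambda_i(h,y)$ for all $x,y$ and every feasible $h$. The posterior of $V_i$ is then within $\epsilon/4$ of $1/2$. Since $h_2(u)\ge4u(1-u)$, we get $\mathcal I_P\le\epsilon^2K/4$.

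For $\epsilon\le\ln2$, every window is the whole space. Hence $e=0$ and $\hat B\ge1/2$, so all bands are empty and no step is forced. The simulation reads only the panel, and Theorem 3.2 gives the claim. ∎

## C Omitted Proofs in Section 4

For upper bounds, each client uses only its first example. For lower bounds, each $\mu_i$ is a point mass. In both cases we may treat a dataset as one labeled example.

We use the standard VC bounds (Shalev-Shwartz and Ben-David, 2014): a consistent hypothesis has expected error at most $1/10$ after $O(d)$ realizable examples, and $O(d/\alpha^2)$ examples suffice for agnostic learning with probability $3/4$.

By Corollary 3.1, a learner with transcript CMI at most $I$ yields a volunteer learner with failure probability at most $0.3$ and at most $k=O(I+1)$ speakers. It suffices to bound $k$ from below.

### C.1 Proof of Theorem 4.1

**Upper bounds.** Suppose $\mathrm{Ldim}(\mathcal H)<\infty$. Littlestone (1988) gives an online learner that makes at most $\mathrm{Ldim}(\mathcal H)$ mistakes on every realizable sequence. Poll fresh clients, let a client speak when the current hypothesis errs on its example, and update on that example. Stop after $\lceil\alpha^{-1}\ln(4(\mathrm{Ldim}(\mathcal H)+1))\rceil$ consecutive silences. A union bound over the hypotheses used gives failure probability at most $1/4$. Theorem 3.1 bounds the CMI.

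For the second bound, use labels $\pm1$ and let $F_t(x,y)=y\sum_{s\le t}f_s(x)$. In stage $t+1$, each fresh client speaks with probability $3^{-F_t(x,y)-t}\in[9^{-t},1]$, using a public coin. After $m=O(d)$ speakers, choose $f_{t+1}\in\mathcal H$ consistent with them. Its expected error under the reweighted law is at most $1/10$, so
$$\mathbb E\,P[3^{-F_{t+1}}]\le\big(\tfrac9{10}\cdot\tfrac13+\tfrac1{10}\cdot3\big)\,\mathbb E\,P[3^{-F_t}]=\tfrac35\,\mathbb E\,P[3^{-F_t}].$$
After $T=O(\log(1/\alpha))$ stages, the majority vote has expected error at most $\alpha/8$. Halting after $8mT9^T$ clients adds at most $1/8$ to the failure probability, for a total of $1/4$. There are at most $mT$ speakers, and Theorem 3.1 applies.

**Lower bound.** Fix a volunteer learner with $K$ clients, $R$ rounds and at most $k$ speakers. Put $J=\lceil\log_2(1/\alpha)\rceil-3$ and let $\eta>0$. Choose integers $\Delta_J,\dots,\Delta_1$, in this order, with
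$$\Delta_j\ge3^J\eta^{-2}\Big(1+\sum_{l>j}\Delta_l\Big).$$

*The hard distribution.* Identify each of the $d'$ threshold sequences with the ordered leaves of a ternary tree of depth $\sum_j\Delta_j$. In each tree independently, let $v_0$ be the root and do the following for $j=1,\dots,J$.

1. Draw $s_j$ uniformly from $\{0,\dots,\Delta_j-1\}$, and descend $s_j$ uniformly random steps from $v_{j-1}$ to a node $u_j$.
2. Let $B_j^0$, $v_j$ and $B_j^1$ be the left, middle and right children of $u_j$.

To draw an example, choose a uniform tree, a uniform label $y\in\{0,1\}$ and a *level* $j$. Level $j<J$ has probability $2^{-j}$, and level $J$ has probability $2^{1-J}$. The point is a uniform leaf below $B_j^y$. This distribution is realized by thresholds placed below the nodes $v_J$.

*Deeper levels look alike.* For a function $\phi$ from leaves to $[0,1]$, let $\phi(v)$ be its average below $v$. Condition on the construction down to $v_j$. We claim that for every fixed $\phi$, every $l>j$ and every $y$,
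$$\mathbb E|\phi(B_l^y)-\phi(u_{j+1})|\le\eta.\tag{8}$$

To see this, also fix $s_{j+2},\dots,s_l$. The distance $o$ from $u_{j+1}$ to $B_l^y$ is then fixed and is at most $1+\sum_{l'>j+1}\Delta_{l'}$. Along a uniform path from $v_j$, the averages of $\phi$ form a martingale $(M_t)$ in $[0,1]$. Its expected squared increments sum to at most one, so
$$\mathbb E(M_{s_{j+1}+o}-M_{s_{j+1}})^2\le o/\Delta_{j+1}.$$
The path to $B_l^y$ is a uniform path conditioned on at most $J$ prescribed turns. This multiplies the bound by at most $3^J$, and (8) follows.

*Levels cannot be skipped.* Fix a tree $c$ and $0\le j<J$. Call a client *deep* if its example is in tree $c$ and has level greater than $j$. Condition on the public coins, the other trees, tree $c$ down to $v_j$, the identities of the deep clients, and the examples of all other clients.

This information determines the run in which every deep client stays silent. For a deep client $i$, let $t_i(x,y)\in\{1,\dots,R,\infty\}$ be the first round of that run in which the set named for $i$ contains $(x,y)$. The real run agrees with it until a deep client speaks. So the first deep speaker, with ties broken by index, minimizes $t_i(S_i)$, and it exists exactly when this minimum is finite.

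Now also condition on the rest of tree $c$. The pairs consisting of a deep client's level and its time $t_i(S_i)$ are independent across clients. Apply (8) to the functions $\mathbf 1\{t_i(\cdot,y)=t\}$. On average over the tree, the joint law of these pairs is within total variation $K(R+1)\eta$ of a law under which the levels have their original distribution and are independent of all the times.

A deep client has level $j+1$ with probability at least $1/2$. Hence
$$\Pr(\text{the first deep speaker has level }j+1)\ge\tfrac12\Pr(\text{a deep client speaks})-2K(R+1)\eta.$$
Call a tree *found* if one of its level-$J$ clients speaks. Different pairs $(c,j)$ count different speakers, so
$$k\ge\tfrac J2\,\mathbb E[\text{number of found trees}]-2d'JK(R+1)\eta.\tag{9}$$

*Accuracy requires finding the trees.* If tree $c$ is not found, the output equals that of the silent run for $(c,J-1)$. By (8) and Markov's inequality, the averages of that classifier on $B_J^0$ and $B_J^1$ differ by at most $1/2$, except with probability $4\eta$. Its error on level $J$ of tree $c$ is then at least $1/4$.

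Outside these exceptional events, missing at least half of the trees gives risk at least $2^{-J-2}>\alpha$. The expected number of found trees is therefore at least $\frac{d'}2(0.7-4d'\eta)$. Substituting in (9) and letting $\eta\to0$ gives $k\ge0.175\,d'J$. ∎

### C.2 Proof of Theorem 4.2

For the upper bound, let $O(d/\alpha^2)$ clients upload and apply Theorem 3.1.

For the lower bound, identify a shattered set with $\{1,\dots,d\}$ and put $\gamma=10\alpha\le1/2$. For $\theta\in\{0,1\}^d$, let $P_\theta$ choose a uniform point $j$ and give it label $\theta_j$ with probability $(1+\gamma)/2$. Let $\theta^j$ be $\theta$ with bit $j$ flipped.

Fix a volunteer learner with at most $k$ speakers, and consider one step polling a client that has not yet spoken. Other steps are determined by the history. Let $p$ and $p^j$ be the posteriors of this client's example under $P_\theta$ and $P_{\theta^j}$. Under $p$, define:

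- $q_j$, the probability that its point is $j$;
- $a$, the probability that it speaks;
- $a_j$, the probability that it speaks and its point is $j$.

Both posteriors are obtained by conditioning on the same set. The prior density ratio lies in $[1/3,3]$, equals $1+O(\gamma)$ at point $j$, and equals one elsewhere. Hence
$$|p^j/p-1|\lesssim\gamma\,(\mathbf 1\{\text{the point is }j\}+q_j).$$

If $a\le1/2$, the speaking outcomes contribute $O(\gamma^2(a_j+aq_j))$ to the squared Hellinger distance of the step. The probability of silence is at least $1/2$ and changes by $O(\gamma(a_j+aq_j))$, so its contribution obeys the same bound. If $a>1/2$, data processing bounds the distance by $H^2(p,p^j)\lesssim\gamma^2q_j\lesssim\gamma^2aq_j$. In both cases, the sum over $j$ is $O(\gamma^2a)$.

The expected sum of $a$ over all steps is at most $k$. Let $\mathbb P_\theta$ be the transcript law. By (2) and Cauchy–Schwarz,
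$$\frac1d\sum_j\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j})\lesssim\gamma\sqrt{k/d}.$$

For uniform $\theta$, testing each bit separately shows that the expected fraction of points with $W(j)\ne\theta_j$ is at least $\frac12-O(\gamma\sqrt{k/d})$. Excess risk at most $\alpha$ forces this fraction to be at most $0.1$. Since the failure probability is at most $0.3$, its expectation is at most $0.4$. Thus $k\gtrsim d/\gamma^2\gtrsim d/\alpha^2$. ∎
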